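# Multi-Turn RL Reduces to Single-Turn RL, but Not with a Single Actor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical actor-critic methods for language agents pass a learned critic to a single-turn RL algorithm as its reward. We ask whether a good single-turn optimizer is enough to match the best multi-turn policy in the actor class. Earlier reductions assume that this class contains the greedy improvement of its policies, or that the critic can be maximized over all utterances. We remove both assumptions and determine the cost of doing so. Suppose conversations have $H$ turns, the replay buffer covers the best actor's states with ratio $C$, and the optimizer recovers a fraction $\alpha$ of the attainable single-turn reward. With a Bellman-complete critic, $O(CH/(\alpha\varepsilon))$ optimizer calls give a committee of actors that, reranked by the critic, is within $\varepsilon$ of the best actor. Conversely, every black-box reduction with a subexponential budget must deploy $\Omega(CH/(\alpha\varepsilon))$ distinct actors. This holds even if the environment is known and one actor is globally optimal. We also give polynomial guarantees without density ratios and, for linear MDPs, without any coverage.

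## 1 Introduction

ArCHer (Zhou et al., 2024) divides the training of a language agent into two parts. An off-policy critic scores whole utterances, and a single-turn RL algorithm trains the actor against those scores. The attraction is that progress on single-turn RL should carry over to multi-turn problems. The accompanying theory bounds the critic's error for a fixed policy. It leaves open whether the two parts together find a good policy.

The difficulty is that one actor serves every prompt. A single-turn optimizer maximizes an average over replay prompts, so it may give up on exactly the prompts that the best actor would visit. Existing analyses exclude this through *policy completeness*: some actor in the class must be nearly greedy on almost all prompts at once. For a language model, this means being able to produce a nearly best utterance in almost every situation.

We replace that assumption by a *committee*. Each new actor is rewarded only for improving on its predecessors. At deployment every actor proposes an utterance, and the critic chooses among them. We prove three main results.

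1. **A reduction (Theorem 1).** A committee of $O(CH/(\alpha\varepsilon))$ actors competes with the best actor, with no closure assumption on the actor class. The optimizer's weakness costs one factor of $1/\alpha$ and does not compound over turns.
2. **A matching lower bound (Theorem 2).** Deploying fewer actors, by a constant factor, requires an exponential budget. In particular, exact critics and exact single-turn optimization do not suffice for a method that deploys one actor.
3. **Exploration (Theorem 3).** In linear MDPs the reduction can collect its own data, without coverage and without maximizing over utterances.

## 2 Related Work

**Reductions to one-step learning.** The guarantees of Kakade and Langford (2002), Bagnell et al. (2003), Scherrer and Geist (2014), and Brukhim et al. (2022) depend on how well the actor class approximates greedy policies. That error does not vanish with more data or oracle calls. Krishnamurthy et al. (2025) show that, without policy completeness or a critic class, even an exploratory reset distribution is insufficient. Their positive result uses Block MDP structure and a local simulator.

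Critic-based methods instead act separately at each state, through a maximum or softmax over all actions (Jin et al., 2020; Xie et al., 2021). To our knowledge, ours are the first matching bounds for competing with an arbitrary actor class through an average-reward single-turn optimizer. The critic must still be expressive.

**Reranking and multiple actors.** EMaQ (Ghasemipour et al., 2021) and CHAI (Verma et al., 2022) back up the best of several samples from a behavior model. Bhandari et al. (2026) prove policy improvement for turn-level best-of-$N$ sampling.

Training successive predictors on their marginal gain comes from contextual submodular optimization (Dey et al., 2012; Ross et al., 2013). The closest algorithm to ours is SAVO (Jain et al., 2024), which trains successive actors on a critic truncated at the best earlier proposal. We use that idea. Our contributions are the global guarantees and the proof that the committee is necessary.

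**Oracle lower bounds.** Hazan and Koren (2016) show limits of optimization oracles in online learning. Our lower bound uses a leave-one-out argument in the style of Gärtner and Welzl (2001) and a counting argument in the style of Gennaro and Trevisan (2000).

## 3 A Hierarchical Actor-Critic with a Committee

### 3.1 The Utterance-Level MDP

States and utterances lie in finite sets, which may be exponentially large. A state includes its turn $h\in\{1,\dots,H\}$. Rewards $r(s,a)$ are nonnegative and sum to at most one along any path.

Write $J(\pi)$ for the expected return and $d_h^\pi$ for the state-action distribution at turn $h$. Let $Pg(s,a)=\mathbb E[g(s')\mid s,a]$, taken to be zero at the last turn, and let $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$.

The replay buffer supplies independent transitions from distributions $\nu_h$. Put $\nu=\frac1H\sum_h\nu_h$. We use the same symbols for state marginals. The actor class $\Pi$ is any set of policies, and $\pi^\star\in\Pi$ is the comparator.

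### 3.2 Preliminaries: Committees and Single-Turn Optimizers

A **committee** $K$ is a nonempty finite list of actors. At state $s$, its members draw independent candidates $a_j\sim\pi_j(s)$. For a score function $f$, the **reranking policy** $\pi[K,f]$ plays a candidate with the highest score. Define

$$V_Kf(s)=\mathbb E\max_j f(s,a_j),\qquad \mathcal T_Kf=r+PV_Kf .$$

Backward induction gives a unique solution $Q_K=\mathcal T_KQ_K$, which is the Q-function of $\pi[K,Q_K]$. Let $J_K$ be that policy's return. Adding actors cannot decrease $Q_K$ or $J_K$.

**Definition 1.** A single-turn optimizer has **edge $(\alpha,\eta)$** against $\pi^\star$, where $0<\alpha\le1$, if for every prompt distribution $p$ and reward $R$ with values in $[0,1]$ it returns $\pi\in\Pi$ with

$$\mathbb E_{s\sim p}R(s,\pi)\ \ge\ \alpha\,\mathbb E_{s\sim p}R(s,\pi^\star)-\eta .$$

The optimizer receives $n_0$ sampled prompts and may evaluate the reward freely. We assume that every call succeeds. Failure probabilities can be added by a union bound.

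For example, Bernstein's inequality shows that maximizing empirical reward over a finite $\Pi$ gives $\alpha=1/2$ and $\eta=O(\log(|\Pi|/\delta)/n_0)$, with probability $1-\delta$. Always returning a frozen model $\mu$, as CHAI does, gives edge $(\alpha,0)$ when $\mu\ge\alpha\pi^\star$. In that case $\alpha$ may be exponentially small in the utterance length.

### 3.3 The Algorithm

Critics at turn $h$ belong to a finite class $\mathcal F_h$ of $[0,1]$-valued functions. Put $\mathcal F_{H+1}=\{0\}$ and $|\mathcal F|=\max_h|\mathcal F_h|$.

**High-level critic.** The routine $\mathrm{Fit}(K)$ works backward from turn $H$. At turn $h$, it takes $n$ fresh transitions from $\nu_h$ and draws candidates $a'_j$ at each next state. It then fits the targets $r+\max_j f(s',a'_j)$ by least squares over $\mathcal F_h$.

**Low-level actors.** Each actor is rewarded for exceeding the best score of an earlier proposal.

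> **Algorithm 1.** Choose any $\pi_0\in\Pi$, and write $K_t=(\pi_0,\dots,\pi_t)$. For $t=1,\dots,k$:
>
> 1. Set $f_t=\mathrm{Fit}(K_{t-1})$.
> 2. At prompt $s$, let $W_{t-1}=\max_{1\le j<t}f_j(s,a_j)$, where $a_j\sim\pi_j(s)$ independently and $W_0=0$.
> 3. Obtain $\pi_t$ from the optimizer, using prompts from $\nu$ and reward $R_t(s,a)=\mathbb E[(f_t(s,a)-W_{t-1})_+]$.
>
> Set $f_{k+1}=\mathrm{Fit}(K_k)$ and return $\hat\pi=\pi[K_k,f_{k+1}]$.

The reward $R_t$ can be estimated by sampling the earlier actors, without interacting with the environment.

## 4 Theoretical Analysis

**Conditions on the critic.**

**Assumption 1 (Bellman completeness).** For every $f\in\mathcal F_{h+1}$ and every committee $K$ of at most $k_0$ actors, $\mathcal T_Kf\in\mathcal F_h$.

**Assumption 2 (Transfer).** There is $\kappa\ge1$ such that every reranking policy $\pi$ and all $f,f'\in\mathcal F_h$ satisfy

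$$\mathbb E_{d_h^\pi}(f-f')^2\le\kappa\,\mathbb E_{\nu_h}(f-f')^2 .$$

Both follow from the two assumptions of Zhou et al. (2024), imposed on reranking policies. The second is a transfer condition like that of Song et al. (2023). It allows the actors' utterances to be absent from the buffer, provided the critic generalizes to them.

**The reduction.** With $c$ the absolute constant of Lemma 4, put

$$\xi=\frac{1/k+\eta}{\alpha},\qquad 
\varepsilon_{\rm stat}=H\sqrt{\frac{c\,\kappa\,(k+1)\log\big(H(k+1)|\mathcal F|/\delta\big)}{n}} .$$

**Theorem 1 (Main theorem).** Suppose the optimizer has edge $(\alpha,\eta)$ against $\pi^\star$, and Assumptions 1 and 2 hold with $k_0\ge k+1$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.

**(a)** If $d_h^{\pi^\star}(s)\le C\nu_h(s)$ for all $h,s$, then
$$J(\pi^\star)-J(\hat\pi)\le CH\xi+4H\varepsilon_{\rm stat}.$$

**(b)** If $\nu_h=d_h^\mu$ for a behavior policy $\mu$, and Assumption 2 also holds for policies that follow $\mu$ for some turns and then rerank, then
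$$J(\pi^\star)-J(\hat\pi)\le H\sqrt{\kappa(\xi+2\varepsilon_{\rm stat})}+2\varepsilon_{\rm stat}.$$

In (a), error $\varepsilon$ follows from $k=\lceil3CH/(\alpha\varepsilon)\rceil$, $\eta\le\alpha\varepsilon/(3CH)$, and $n=\tilde O(\kappa kH^4\log|\mathcal F|/\varepsilon^2)$.

Part (b) involves no density ratio. This matters when states are full conversations, since $C$ can then be exponential in their length.

**The committee is necessary.** A **reduction with budget $B$** has two stages.

- *Training.* It knows the MDP and $\nu$, and has unlimited computation. It accesses $\Pi$ and $\mathcal F$ through at most $B$ oracle calls. A call either runs the single-turn optimizer on any prompt distribution and reward, or minimizes any objective over some $\mathcal F_h$. Returned functions are revealed in full.
- *Deployment.* It outputs a randomized program of at most $B$ bits and retains some of the returned actors. In each episode, the program may make $B$ calls to the retained actors, the returned critics, and a one-step simulator.

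The size limit prevents the program from storing an optimal utterance for every state. Algorithm 1 is such a reduction, with polynomial budget.

**Theorem 2 (Lower bound).** Let $H\ge3$, $C\ge4$, $0<\varepsilon\le1/8$ and $0<\alpha\le1$, and let $k_0,B$ be positive integers. There is a distribution over instances with these properties.

1. Assumption 1 holds, and Assumption 2 holds with $\kappa=\mathrm{poly}(C,H,1/\varepsilon)$. Every policy has state density ratio at most $C$.
2. The optimizer has edge $(\alpha,0)$ against every actor, and some $\pi^\star\in\Pi$ is optimal among all policies.
3. The quantities $\log|\Pi|$ and $\log|\mathcal F|$, and the bit lengths of states and utterances, are polynomial in $H$, $k_0$ and $\log(BC/(\alpha\varepsilon))$.
4. Every reduction with budget $B$ that retains at most $CH/(3072\,\alpha\varepsilon)$ actors is at least $2\varepsilon$-suboptimal with probability at least $0.9$.

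By property 3, $B$ can be exponentially large relative to the instance parameters. The optimal committee size is therefore $\Theta(CH/(\alpha\varepsilon))$. The same holds for the number of single-turn calls, since every retained actor requires one.

**Learning without coverage.** In a linear MDP (Jin et al., 2020), known features satisfy $\|\phi(s,a)\|_2\le1$ in $\mathbb R^d$. At each turn, the reward and every function $Pg$ with $0\le g\le1$ are linear in $\phi$, with coefficient norm at most $\sqrt d$.

**Theorem 3 (Exploration).** In a linear MDP, there is $N=\tilde O(d^2H^2/\varepsilon^2)$ for which the following holds. Given an optimizer with edge $(\alpha,\eta)$ against $\pi^\star$ and $\eta\le\alpha d/(2N)$, an online algorithm returns a policy with value at least $J(\pi^\star)-\varepsilon$ with probability at least $1-\delta$.

The policy reranks $\tilde O(dH^2/(\alpha\varepsilon^2))$ actors at each turn. The numbers of episodes, optimizer calls, actor evaluations and other operations are polynomial in $d,H,1/\alpha,1/\varepsilon,n_0$ and $\log(1/\delta)$.

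A committee may be poor on states it has never seen, which threatens optimism. The proof shows that the exploration bonus also covers this error.

**Convex actor classes.** If $\Pi$ is closed under mixtures, the committee can consist of $k$ samples from one actor trained for its best-of-$k$ score. Chow et al. (2024) use objectives of this kind in single-turn training. Here they remove bad fixed points.

**Proposition 4.** Suppose $\Pi$ is convex and $d_h^{\pi^\star}(s)\le C\nu_h(s)$. Let $K(\pi)$ denote $k$ copies of $\pi$. If $\pi$ is a local maximizer over $\Pi$ of
$$\pi'\mapsto\mathbb E_\nu V_{K(\pi')}Q_{K(\pi)},$$
then $J_{K(\pi)}\ge J(\pi^\star)-CH/k$.

This objective is nonlinear in the actor, so it lies outside the oracle model of Theorem 2.

## 5 Discussion and Conclusion

Single-turn RL and an expressive critic suffice for multi-turn RL, even when the actor class cannot represent greedy policies. In the worst case, the result must be a committee whose size grows linearly with the number of turns.

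The results have limits. Completeness must hold for committees, and we do not know whether completeness for individual actors suffices. Definition 1 is an assumption about the optimizer, and we do not prove it for policy gradient on transformers. The lower bound is black-box and excludes fine-tuning during deployment. Tightness is proved only for the actor and call counts in Theorem 1(a), and the sample bounds are not optimized.

# Appendices

## A Proof of the Main Theorem

### A.1 Progress of the Actors

**Lemma 1.** For any $[0,1]$-valued scores $f_1,\dots,f_k$ and any prompt distribution $p$, steps 2 and 3 of Algorithm 1 give
$$\frac1k\sum_{t=1}^k\mathbb E_pR_t(s,\pi^\star)\le\xi .$$
If all the scores equal $f$, then also
$$\mathbb E\Big(f(s,a^\star)-\max_{1\le j\le k}f(s,a_j)\Big)_+\le\xi,\qquad s\sim p,\ a^\star\sim\pi^\star(s).$$

*Proof.* We have $R_t(s,\pi_t)=\mathbb E[W_t-W_{t-1}\mid s]$. Hence $\sum_t\mathbb E_pR_t(s,\pi_t)\le1$, and Definition 1 gives the first claim. For a fixed score, the left side of the second claim is at most $\mathbb E_pR_t(s,\pi^\star)$ for every $t\le k$. ∎

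### A.2 Errors of the Critics

Let $K^+$ be $K_k$ with $\pi^\star$ added. Define $e$ pointwise and $D$ by backward induction:
$$e=\max_{1\le t\le k+1}\big|f_t-\mathcal T_{K_{t-1}}f_t\big|,\qquad D=e+PV_{K^+}D .$$
Put $U=V_{K^+}D$.

**Lemma 2.** With probability at least $1-\delta$:

1. $|f_t-Q_{K_{t-1}}|\le D$ for all $t$.
2. Every reranking policy $\pi$ satisfies $\sum_h\mathbb E_{d_h^\pi}e\le\varepsilon_{\rm stat}$.
3. $\mathbb E_{d_h^{\pi^\star}}U\le\varepsilon_{\rm stat}$ for all $h$. In case (b), also $\mathbb E_{\nu_h}U\le\varepsilon_{\rm stat}$.

*Proof.* Claim 1 follows by backward induction, because $|V_Kf-V_Kg|\le V_{K^+}|f-g|$ for $K\subseteq K^+$.

By Assumption 1, the conditional mean of each regression target belongs to $\mathcal F_h$. Apply Lemma 4 to all $H(k+1)$ regressions. Bound $e^2$ by the sum of the $k+1$ squared errors and apply Assumption 2 to each. This gives $\mathbb E_{d_h^\pi}e^2\le(\varepsilon_{\rm stat}/H)^2$, proving claim 2.

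The value $U(s)$ is the expected sum of $e$ when $\pi[K^+,D]$ is run from $s$. Thus $\mathbb EU(s_1)\le\varepsilon_{\rm stat}$. Moreover,
$$U(s)\ge D(s,\pi^\star)\ge PU(s,\pi^\star),$$
so $\mathbb E_{d_h^{\pi^\star}}U$ is nonincreasing in $h$. In case (b), apply the proof of claim 2 to the policy that follows $\mu$ before turn $h$ and $\pi[K^+,D]$ from then on. ∎

### A.3 Completing the Proof

By Lemma 1, some $t\le k$ has $\mathbb E_\nu R_t(s,\pi^\star)\le\xi$. Put $K=K_{t-1}$ and
$$\Delta(s)=\mathbb E\Big(Q_K(s,a^\star)-\max_{0\le j<t}Q_K(s,a_j)\Big)_+ .$$
The performance difference identity gives
$$J(\pi^\star)-J_K=\sum_h\mathbb E_{d_h^{\pi^\star}}\big[Q_K(s,\pi^\star)-V_KQ_K(s)\big]\le\sum_h\mathbb E_{d_h^{\pi^\star}}\Delta. \tag{1}$$

Lemma 2 and monotonicity give $Q_K\le f_t+D$, and $f_j\le Q_{K_{j-1}}+D\le Q_K+D$ for $1\le j<t$. Using the same candidates in $\Delta$ and $W_{t-1}$, we obtain
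$$\Delta(s)\le R_t(s,\pi^\star)+2U(s). \tag{2}$$

Next let $f=f_{k+1}$. Telescoping along $\hat\pi$ gives
$$\mathbb E V_{K_k}f(s_1)-J(\hat\pi)=\sum_h\mathbb E_{d_h^{\hat\pi}}[f-\mathcal T_{K_k}f]\le\varepsilon_{\rm stat}.$$
Also, $J_K\le J_{K_k}\le\mathbb EV_{K_k}f(s_1)+\mathbb EU(s_1)$. Therefore
$$J_K-J(\hat\pi)\le2\varepsilon_{\rm stat}. \tag{3}$$

**Part (a).** Since $R_t\ge0$, changing measure gives $\sum_h\mathbb E_{d_h^{\pi^\star}}R_t(s,\pi^\star)\le CH\xi$. By (1)–(3) and Lemma 2, the total error is at most $CH\xi+(2H+2)\varepsilon_{\rm stat}$.

**Part (b).** Let $K'$ be $K$ with $\pi^\star$ added. Then $\Delta=V_{K'}Q_K-V_KQ_K$, so
$$P\Delta=\mathcal T_{K'}Q_K-\mathcal T_KQ_K .$$
By Assumption 1 and induction, $Q_K$ belongs to the critic class at each turn. Hence $P\Delta$ is a difference of two critics, and Assumption 2 applies to it. Since $0\le P\Delta\le1$ and $\nu_h=d_h^\mu$,
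$$\mathbb E_{d_{h+1}^{\pi^\star}}\Delta=\mathbb E_{d_h^{\pi^\star}}P\Delta\le\sqrt{\kappa\,\mathbb E_{\nu_h}(P\Delta)^2}\le\sqrt{\kappa\,\mathbb E_{\nu_{h+1}}\Delta}.$$
The same bound holds at the first turn, where the two state distributions agree. By Cauchy–Schwarz, (1) is at most $H\sqrt{\kappa\,\mathbb E_\nu\Delta}$. Finally, (2) and Lemma 2 give $\mathbb E_\nu\Delta\le\xi+2\varepsilon_{\rm stat}$. Adding (3) proves the claim. ∎

## B Proof of the Lower Bound

Each actor will have two skills: opening a line of rooms and solving a line of rooms. One planted actor solves exactly the line that it opens. A single-turn objective evaluates the two skills separately, so it cannot single out this match.

### B.1 The Instance

**Parameters.** Put $p=4\varepsilon$ and define $q$ by $1-(1-q)^{H-2}=p$. Then $q\le1/2$ and $4\varepsilon/H\le q\le24\varepsilon/H$. Let $m$ be the largest power of two with $4qm\le C$, and let $G=\lfloor1/\alpha\rfloor$. Thus
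$$m\ge2,\qquad \frac{CH}{192\varepsilon}\le m\le\frac{CH}{16\varepsilon},\qquad \frac{Gm}{8}\ge\frac{CH}{3072\,\alpha\varepsilon}. \tag{4}$$

Let $\mathcal L$ be the set of $m^2$ nonvertical lines in $\mathbb F_m^2$. Each has $m$ points, and two distinct lines share at most one. Let $X$ be a set divided into $G$ equal blocks. Give every pair $(x,\ell)\in X\times\mathcal L$ and every pair $(x,z)\in X\times\mathbb F_m^2$ an independent uniform $L$-bit **key**. We choose $|X|$ and $L$ below.

**Environment.** Every turn has a copy of the following states.

- **Wait**, the initial state, moves to a uniformly random gate with probability $q$ and otherwise stays put, whatever the utterance.
- At **gate $x$**, an utterance naming a line $\ell$ and the key of $(x,\ell)$ leads to room $(x,z)$, with $z$ uniform on $\ell$. Any other utterance leads to End.
- In **room $(x,z)$**, the key of $(x,z)$ earns reward one. Every utterance leads to End.
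- **End** is absorbing.

All other rewards are zero. A gate is reached by turn $H-1$ with probability $p$, so no policy earns more than $p$.

**Actors.** A **table** is a map $X\to\mathcal L$. Let $\sigma,\gamma$ be tables, and let $Y$ be a block or all of $X$. For $x\in Y$, the actor $\pi_{\sigma,\gamma,Y}$ opens line $\sigma(x)$ at gate $x$, and says the key in room $(x,z)$ when $z\in\gamma(x)$. Everywhere else it says a fixed invalid utterance $\bot$.

Put $w=G+2Hk_0$ and $N=100Bw$. Draw two lists $\Gamma_1,\Gamma_2$ of $N$ tables each, and one further table $u$, all independent and uniform. Let $\Pi$ consist of the actors with $\sigma\in\Gamma_1\cup\{u\}$ and $\gamma\in\Gamma_2\cup\{u\}$. The actor $\pi^\star=\pi_{u,u,X}$ earns $p$ and is optimal.

**Optimizer.** It maximizes exactly over actors in $\Pi$ whose set $Y$ is a block. At every state, $\pi_{\sigma,\gamma,X}$ agrees with at least one of its $G$ block restrictions. Rewards are nonnegative, so one restriction earns at least a fraction $1/G\ge\alpha$ of its single-turn reward. The optimizer therefore has the required edge.

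**Critics.** Let $\Pi'\supseteq\Pi$ allow both tables to come from the pooled set $\Gamma_1\cup\Gamma_2\cup\{u\}$. Define
$$\mathcal F_h=\{\mathcal T_Kf:\ f\in\mathcal F_{h+1},\ K\subseteq\Pi',\ 1\le|K|\le k_0\}.$$
Assumption 1 holds by construction. Each critic is the Q-function of a policy, so it takes values in $[0,1]$. It can be specified using at most $2Hk_0$ tables.

**Buffer.** The distribution $\nu_h$ gives mass $1/4$ to each of Wait, End, a uniform gate and a uniform room. Any policy occupies a given gate with probability at most $q/|X|$, and a given room with probability at most $q/(m|X|)$. Its state density ratio is therefore at most $\max\{4,4qm\}\le C$.

At gates and rooms, the buffer uses $\bot$ with probability $1/2$ and a uniform valid utterance otherwise. Elsewhere it uses $\bot$. Reranking policies use only these utterances, so Assumption 2 holds with $\kappa=2m^2C$.

### B.2 The Planted Table Is Not Found

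**Lemma 3.** With probability at least $0.98$, every returned actor has $\sigma\in\Gamma_1$ and $\gamma\in\Gamma_2$.

*Proof.* Fix the keys and the reduction's random bits. For a given block, a single-turn objective is a function of $\sigma$ plus a function of $\gamma$. Strengthen the optimizer so that it reveals the best $\sigma$ and the best $\gamma$ for every block. Both oracles break ties by fixed orders on their possible answers.

Consider four runs, in which $u$ is added to neither list, only the first, only the second, or both. Each run builds its critic class from its own pooled set. The last run is the real one.

For any fixed query, the real answer for $\sigma$ equals that of the second run. The real answer for $\gamma$ equals that of the third. The real critic answer equals that of both. Hence, if the second and third transcripts both equal the first, so does the real transcript.

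In the second run, the first list contains $N+1$ independent uniform tables, and the transcript is symmetric in them. Call an entry *essential* if deleting it changes the transcript. Every answer can be specified using at most $w$ entries of this list. Deleting an entry used in none of these specifications leaves each answer feasible and optimal, so by induction it leaves the transcript unchanged.

There are therefore at most $Bw$ essential entries. By symmetry, $u$ is essential with probability at most $Bw/(N+1)\le0.01$. The same argument applies to the third run. ∎

### B.3 A Small Committee Holds Too Few Keys

Take $|X|\ge3Gm^2\ln(100N^2G)$. By a Chernoff bound, with probability at least $0.99$, every pair $(\sigma,\gamma)\in\Gamma_1\times\Gamma_2$ agrees on at most a fraction $2/m^2$ of every block.

Assume this event and that of Lemma 3. Suppose $k$ actors are retained, of which $k_b$ act on block $b$. Call a key **held** if a retained actor says it at the corresponding state.

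On all but a fraction $2k_b^2/m^2$ of block $b$, none of the lines that these actors open equals a line that they solve. At such a gate, each line with a held key contains at most $k_b$ rooms with held keys. The room is drawn after the line is chosen. Conditional on reaching a gate by turn $H-1$, the probability of winning with two held keys is thus at most
$$\frac1G\sum_b\min\Big\{1,\frac{2k_b^2}{m^2}+\frac{k_b}{m}\Big\}\le\frac{3k}{Gm}. \tag{5}$$

### B.4 Other Keys Cannot Be Stored or Guessed

Fix the tables, which are independent of the keys. A **configuration** consists of the deployed program and the indices specifying its actors and critics. There are at most $2^Z$ configurations, where $Z=\mathrm{poly}(B,H,k_0,G)$ does not depend on $|X|$ or $L$. Require also
$$|X|\ge8(Z+8),\qquad 2^L\ge3M,\qquad\text{where } M=|X|(B+H).$$

Fix a configuration and condition on its held keys. For each $x\in X$, run one episode conditioned on reaching gate $x$ by turn $H-1$.

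By backward induction, a critic's value at $(s,a)$ depends on the keys only through whether $a$ is valid at $s$. The same is true of a simulator call and of a real transition. These episodes therefore access unheld keys through at most $M$ equality tests.

Given the past, a test of an undiscovered key succeeds with probability at most $1/(2^L-M)\le1/(2M)$. If $I$ is the number of unheld keys discovered, then
$$\mathbb E\,2^I\le\Big(1+\frac1{2M}\Big)^M\le2 .$$
Put $\bar I=\mathbb E[I\mid\text{all keys}]$. Jensen's and Markov's inequalities give $\Pr(\bar I\ge Z+8)\le2^{-Z-7}$. With probability at least $0.99$, we therefore have $\bar I<Z+8$ for all configurations at once. This includes the configuration chosen with knowledge of the keys.

A win at gate $x$ that uses an unheld key discovers a key belonging to $x$. Conditional on reaching a gate in time, such a win has probability at most $\bar I/|X|\le1/8$.

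### B.5 Completing the Proof

All three events hold with probability at least $0.96$. Under the hypothesis of property 4, (4) gives $k\le Gm/8$. By (5) and Section B.4, the deployed policy earns at most $p(3/8+1/8)=2\varepsilon$, whereas $J(\pi^\star)=4\varepsilon$. Choosing the smallest admissible $|X|$ and $L$ gives property 3. ∎

## C Proof of the Exploration Theorem

We combine Lemma 1 with a policy cover (Agarwal et al., 2020) and elliptical bonuses (Jin et al., 2020). Set $k=\lceil2N/(\alpha d)\rceil$, so that $\xi\le d/N$. Let $\rho_0$ be any actor.

**Algorithm.** In phase $t=1,\dots,N$, start from $v_{H+1}=0$ and work backward. At turn $h$, define
$$\Sigma_{t,h}=I+\sum_{i<t}\mathbb E_{d_h^{\rho_i}}[\phi\phi^\top],\qquad 
y=\sum_{i<t}\mathbb E_{d_h^{\rho_i}}[\phi\,(r+Pv_{h+1})].$$
Using fresh episodes, form empirical estimates with $\hat\Sigma\succeq I$, $\|\hat\Sigma-\Sigma_{t,h}\|\le1/2$ and $\|\hat y-y\|\le1$. By entrywise Hoeffding bounds, $O(d^2N^2\log(dNH/\delta))$ episodes from each $\rho_i$ per estimate make all these inequalities hold with probability $1-\delta/2$.

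Write $b(s,a)=\sqrt d\,\|\phi(s,a)\|_{\hat\Sigma^{-1}}$, and set
$$f_h=\mathrm{clip}_{[0,1]}\big(\phi^\top\hat\Sigma^{-1}\hat y+6b\big).$$
Run steps 2 and 3 of Algorithm 1 for $k$ rounds with the fixed score $f_h$. Use turn-$h$ prompts from the uniform mixture of $\rho_0,\dots,\rho_{t-1}$. Let $K_h$ be the resulting committee and put $v_h=V_{K_h}f_h$. The policy $\rho_t$ uses $\pi[K_h,f_h]$ at turn $h$.

**Critic error.** Write $r+Pv_{h+1}=\phi^\top\theta$, where $\|\theta\|\le2\sqrt d$. Then $y=(\Sigma_{t,h}-I)\theta$, so $\|\hat y-\hat\Sigma\theta\|\le1+3\sqrt d$. Since $\hat\Sigma\succeq I$,
$$\big|\phi^\top\hat\Sigma^{-1}\hat y-r-Pv_{h+1}\big|\le4b. \tag{6}$$

**Committee error.** Let $\Delta_h(s)=\mathbb E(f_h(s,a^\star)-\max_jf_h(s,a_j))_+$, with candidates from $K_h$, and put $\Delta_{H+1}=0$. Write $P\Delta_{h+1}=\phi^\top\omega$, where $\|\omega\|\le\sqrt d$. This function lies in $[0,1]$, so Lemma 1 gives
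$$\omega^\top\Sigma_{t,h}\,\omega\le d+\sum_{i<t}\mathbb E_{d_{h+1}^{\rho_i}}\Delta_{h+1}\le d+t\xi\le2d .$$
Hence $\omega^\top\hat\Sigma\omega\le5d/2$. At every state and utterance, it follows that
$$P\Delta_{h+1}\le2b. \tag{7}$$

**Optimism.** We have $v_h+\Delta_h\ge f_h(\cdot,\pi^\star)$. By (6) and (7), the score before clipping is at least $r+P(v_{h+1}+\Delta_{h+1})$. Backward induction yields $f_h\ge Q^{\pi^\star}$, and so $J(\pi^\star)\le\mathbb Ev_1(s_1)+d/N$.

**Summing over phases.** Equation (6) also gives $f_h\le r+Pv_{h+1}+10b$. Telescoping along $\rho_t$ and using $\hat\Sigma\succeq\Sigma_{t,h}/2$, we get
$$J(\pi^\star)-J(\rho_t)\le\frac dN+10\sqrt{2d}\sum_h\sqrt{\mathbb E_{d_h^{\rho_t}}\|\phi\|^2_{\Sigma_{t,h}^{-1}}}.$$
By Lemma 5 and Cauchy–Schwarz, the average over $t$ is at most
$$\frac dN+20dH\sqrt{\frac{\log(N+2)}N}.$$
This is at most $\varepsilon/2$ for a suitable $N=\tilde O(d^2H^2/\varepsilon^2)$. Estimate every $J(\rho_t)$ to within $\varepsilon/4$ by rollouts, with total failure probability $\delta/2$, and return the best. ∎

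## D Proof of Proposition 4

Put $Q=Q_{K(\pi)}$. Let $M_j$ be the largest score among the first $j$ of $k$ independent samples from $\pi(s)$, with $M_0=0$. The derivative of the objective along $(1-\lambda)\pi+\lambda\pi^\star$ at $\lambda=0$ is
$$k\,\mathbb E_\nu\big[\max\{Q(s,a^\star),M_{k-1}\}-M_k\big],$$
and it is nonpositive. Therefore
$$\mathbb E_\nu(Q(s,a^\star)-M_{k-1})_+\le\mathbb E_\nu[M_k-M_{k-1}]\le1/k .$$
The last step holds because the $k$th sample is the unique best with probability at most $1/k$.

At each state, $Q(s,\pi^\star)-V_{K(\pi)}Q(s)\le\mathbb E(Q(s,a^\star)-M_{k-1})_+$. The identity in (1) and a change of measure give the result. ∎

## E Technical Lemmas

**Lemma 4 (Least squares; see Song et al., 2023, Lemma 3).** There is an absolute constant $c$ with the following property. Let $\mathcal G$ be a finite class of $[0,1]$-valued functions containing $g^\star(x)=\mathbb E[Y\mid x]$, where $Y\in[0,2]$. With probability at least $1-\delta$, the least-squares fit $\hat g$ on $n$ independent, identically distributed samples satisfies
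$$\mathbb E(\hat g-g^\star)^2\le c\log(|\mathcal G|/\delta)/n .$$

**Lemma 5 (Elliptical potential).** Let $A_0,\dots,A_N$ be positive semidefinite $d\times d$ matrices with trace at most one, and put $\Sigma_t=I+\sum_{i<t}A_i$. Then
$$\sum_{t=1}^N\mathrm{tr}(\Sigma_t^{-1}A_t)\le2d\log(N+2).$$

*Proof.* Each term $x_t$ lies in $[0,1]$, so
$$x_t\le2\log(1+x_t)\le2\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
Sum over $t$ and use $I\preceq\Sigma_1$ and $\Sigma_{N+1}\preceq(N+2)I$. ∎
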